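# An Interior Point Algorithm Converges without Centrality Conditions on Diagonally Regular Mixed Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for primal–dual Newton methods on nonlinear problems usually rely on a centrality condition or a logarithmic term. Otherwise they assume that the Newton matrix is invertible up to the boundary, which excludes every point where a variable and its complementary function vanish together. We show that such corners need not be excluded. The algorithm combines a perturbed Newton direction with an Armijo search, and only prevents the sum of each complementary pair from shrinking by more than a fixed factor. Suppose that its iterates are bounded and that their accumulation points are diagonally regular, a variant of strong regularity with a diagonally stable Schur complement. Then the residual tends to zero, and it does so linearly if the centering parameter is bounded away from zero. Neither monotonicity nor strict complementarity is assumed. Neither part of the regularity condition can be omitted: the algorithm fails from an open set of starting points on a strictly monotone cubic problem and, for sufficiently long steps, on a linear problem with a P-matrix. The result is applied to elastic–plastic torsion.

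**Keywords** Feasible direction algorithm · Mixed nonlinear complementarity problems · Interior point algorithm · Diagonal stability · Elastic–plastic torsion

**Mathematics Subject Classification** 90C33 · 90C51 · 74C05

## 1 Introduction

Mixed nonlinear complementarity problems (MNCP) describe contact, plasticity and equilibrium, and they include the optimality conditions of nonlinear programming. A simple way to solve them is to take a perturbed Newton direction and shorten the step until the new point is interior and the residual decreases. The feasible directions algorithm (FDA) of Herskovits and Mazorche [1], extended to MNCP by Gutierrez, Mazorche, Herskovits and Chapiro [2], has this form.

The analysis in [2] assumes that the Newton matrix is invertible on a compact level set, boundary included. This fails at every *corner*, that is, wherever $x_i=F_i=0$ for some $i$. Corners occur even for strictly convex quadratic programs, and near them the Newton direction is in general unbounded.

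Other analyses avoid the difficulty by changing the algorithm. They impose centrality conditions [3–5], or add a logarithmic term to the potential function [6,7]. For linear programming, Kojima, Megiddo and Mizuno [8] gave convergent rules that depend only on the step lengths to the boundary. In the nonlinear case, failures of Newton line search methods were studied in [9,10].

This paper proves that the simple algorithm needs no centrality condition when its iterates are bounded and accumulate only at *diagonally regular* points (Theorem 3.1). Points with an invertible Newton matrix are diagonally regular, but so are the corners of strongly monotone problems. So are the corners of nonlinear programs, convex or not, that satisfy linear independence and a strong second order condition. To our knowledge, no earlier global convergence theorem for this kind of line search admits corners in nonlinear problems. Two examples show that monotonicity alone does not suffice, and neither does the P-matrix property.

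The proof never bounds the individual products $x_iF_i$ from below. It shows instead that corners repel the iterates: near a corner, a weighted sum of the small products increases at every step, and the increase controls the distance traveled.

Section 2 states the problem and the algorithm. Section 3 contains the convergence theory and Sect. 4 the two examples. Section 5 treats elastic–plastic torsion, and Sect. 6 concludes.

## 2 The Mixed Complementarity Algorithm

**Definition 2.1** ([2]) Given $F:\mathbb R^{n+m}\to\mathbb R^n$ and $Q:\mathbb R^{n+m}\to\mathbb R^m$, with $n\ge1$ and $m\ge 0$, find $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ such that
$$x\ge0,\qquad F(z)\ge0,\qquad Q(z)=0,\qquad H(z):=x\bullet F(z)=0,$$
where $\bullet$ is the componentwise product.

Put $S=(H,Q)$ and $\phi=x^TF$. Let $\Omega=\{z:x\ge0,\ F(z)\ge0\}$, and let $\Omega^0$ be defined by the strict inequalities. At a given point we write
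$$s=F(z),\qquad p=H(z),\qquad r=x+s .$$
The potential function is either that of [2] or the Euclidean norm of the residual:
$$f=\phi+\|Q\|^2\qquad\text{or}\qquad f=\|S\|. \tag{1}$$

The search direction solves
$$\nabla S(z)\,d=-S(z)+\rho E,\qquad \rho=\sigma f(z)/n, \tag{2}$$
where $E$ has $n$ ones followed by $m$ zeros. Let $d_1,\dots,d_n$ be the $x$-components of $d$, and put $e=\nabla F(z)d$. Then (2) reads
$$s_id_i+x_ie_i=\rho-p_i\quad(1\le i\le n),\qquad \nabla Q\,d=-Q. \tag{3}$$
The predicted decrease is $D=\phi+2\|Q\|^2-n\rho$ for the first potential and $D=f-n\rho$ for the second.

### 2.1 Description of the Algorithm

The parameters are $\delta,\eta,\nu,\sigma_+\in\,]0,1[$ and a nondecreasing function $\underline\sigma:\,]0,\infty[\,\to\,]0,\sigma_+]$. Write $f_k=f(z^k)$.

*Initial Data:* $z^0\in\Omega^0$ and $k=0$.

*Step 1:* Choose $\sigma_k\in[\underline\sigma(f_k),\sigma_+]$ and solve (2) at $z=z^k$ for $d=d^k$.

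*Step 2:* Denote the values at $z+td$ by $x(t),s(t),r(t),f(t)$. A step $t\in\,]0,1]$ is *acceptable* if
$$x(t)>0,\qquad s(t)>0, \tag{4}$$
$$r(t)\ge\delta r, \tag{5}$$
$$f(t)\le f-\eta tD. \tag{6}$$
It is *safe* if $x(t)>\delta x$, $s(t)>\delta s$ and (6) holds. Let $\hat t_k$ be the supremum of those $t\le 1$ for which all steps in $]0,t]$ are safe. Choose any acceptable $t_k\ge\nu\hat t_k$.

*Step 3:* Set $z^{k+1}=z^k+t_kd^k$, increase $k$ and return to Step 1.

The number $\hat t_k$ is never computed. Safe steps are acceptable, so the first acceptable member of $\{1,\nu,\nu^2,\dots\}$ is a valid choice. The same holds for backtracking with the usual fraction-to-the-boundary rule $x(t)\ge\delta x$, $s(t)\ge\delta s$.

The algorithm differs from [2] in two respects. Condition (5) is added, and $\rho$ is tied to $f$ rather than to $\phi$. When $Q$ is absent or vanishes along the iterates, the perturbation of [2] is the choice $\sigma_k=\rho_0f_k^{\beta-1}$, with $\beta\in\,]1,2]$ and $\rho_0$ small. A constant $\sigma_k$ is also allowed.

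## 3 Theoretical Results

**Assumption 3.1** $F$ and $Q$ are differentiable, with locally Lipschitz Jacobians.

### 3.1 The Search Direction

**Proposition 3.1** (Descent direction) *Let $z\in\Omega^0$ and let $d$ solve (2). Then $D\ge(1-\sigma_+)f$. If $t\in\,]0,1]$ and both $z$ and $z+td$ lie in a fixed ball, then*
$$f(t)\le f-tD+Ct^2(\|d\|^2+f), \tag{7}$$
*where $C$ depends only on the ball and the problem. In particular, $\hat t_k>0$.*

*Proof* The first claim follows from $n\rho\le\sigma_+f$. The second follows by substituting $S(z+td)=(1-t)S+t\rho E+O(t^2\|d\|^2)$ into (1). □

Consequently,
$$f_{k+1}\le\bigl(1-\eta(1-\sigma_+)t_k\bigr)f_k. \tag{8}$$

**Definition 3.1** For $z\in\Omega$ let $I(z)=\{i:x_i=F_i(z)=0\}$ and
$$T(z)=\{d:\ \nabla Q(z)d=0,\ \ \nabla H_i(z)d=0\ \text{ for all } i\notin I(z)\}.$$
The point $z$ is *diagonally regular* if there are weights $w_i>0$ such that
$$\sum_{i\in I(z)}w_i\,d_i\,\nabla F_i(z)d>0\qquad\text{for all } d\in T(z)\setminus\{0\}.$$

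If $I(z)$ is empty, this says that $\nabla S(z)$ is invertible. In general it has two parts:

1. The matrix obtained from $\nabla S(z)$ by deleting the rows and columns in $I=I(z)$ is invertible.
2. The Schur complement $N$, defined by $\nabla F_I\,d=Nd_I$ on $T(z)$, is diagonally stable. That is, $WN+N^TW$ is positive definite for some positive diagonal $W$.

At a solution, replacing "diagonally stable" by "a P-matrix" gives Robinson's strong regularity [11]. The two matrix properties coincide for orders one and two [12].

**Proposition 3.2** *A point $z\in\Omega$ is diagonally regular in each of the following cases.*

(i) *$m=0$, and $W\nabla F(z)$ is positive definite for some positive diagonal $W$.*

(ii) *The MNCP is the KKT system of $\min\{\psi(v):g(v)\ge0,\ g^0(v)=0\}$, that is, $y=(v,\lambda)$, $F=g$ and $Q=(\nabla_vL,g^0)$, with $L=\psi-x^Tg-\lambda^Tg^0$. The gradients of the components of $g^0$ and of the $g_i$ that vanish at $v$ are linearly independent. The matrix $\nabla^2_{vv}L$ is positive definite on the subspace orthogonal to the gradients of $g^0$ and of the $g_i$ with $g_i(v)=0<x_i$.*

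*Proof* Let $d\in T(z)$ and $e=\nabla F(z)d$. For $i\notin I(z)$, the equation $s_id_i+x_ie_i=0$ gives $d_ie_i\le0$. This proves (i).

In case (ii), $d_v$ lies in the stated subspace, and $\nabla Q\,d=0$ yields $\sum_{i=1}^n d_ie_i=d_v^T\nabla^2_{vv}L\,d_v$. Hence the sum over $I(z)$ is positive unless $d_v=0$. If $d_v=0$, then $d_i=0$ whenever $g_i>0$, and linear independence gives $d=0$. □

### 3.2 Global Convergence

**Assumption 3.2** System (2) is solvable at every iterate, and $\{z^k\}$ is bounded.

**Assumption 3.3** Every accumulation point of $\{z^k\}$ is diagonally regular.

The four lemmas below use Assumptions 3.1–3.3 and the additional hypothesis $\inf_k\sigma_k>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem and on the sequence, but not on $k$ or on the numbers $a$ and $\varepsilon$ introduced below.

Taylor estimates are taken in one ball containing all points within distance one of the iterates. Since $f_k\le f_0$, every iterate satisfies
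$$cf\le\rho\le f,\qquad p_i\le f,\qquad \|Q\|^2\le Cf,\qquad f\le C\sqrt f .$$

**Lemma 3.1** *There exist $k_0$ and $R>0$ such that, for each $l\ge k_0$, there are an index set $A$ and weights $w_i\in[c,1]$, $i\in A$, with the following properties. If $z,z'\in\Omega$ are within distance $R$ of $z^l$, and $d$ is any vector, then*
$$r_i(z)\ge c\qquad(i\notin A), \tag{9}$$
$$\sum_{i\in A}w_id_i\nabla F_i(z)d\ \ge\ c\|d\|^2-C\Bigl(\|\nabla Q(z)d\|^2+\sum_{i\notin A}(\nabla H_i(z)d)^2\Bigr), \tag{10}$$
$$\|z'-z\|^2\le C\bigl(\|H(z')-H(z)\|_1+\|Q(z')-Q(z)\|^2\bigr). \tag{11}$$

*Proof* Let $\bar z$ be an accumulation point. Take $A=I(\bar z)$ and the weights of Definition 3.1, scaled so that $w_i\le1$. A quadratic form that is positive definite on the kernel of a matrix $B$ becomes positive definite after adding $C\|Bd\|^2$ with $C$ large [13]. This gives (10) at $\bar z$. By continuity, (9) and (10) hold in a ball about $\bar z$.

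For $z,z'$ in that ball, put $h=z'-z$. The increments of $F,H,Q$ differ from their derivatives at $\bar z$ applied to $h$ by at most a constant times the radius times $\|h\|$. For a small radius, (10) therefore gives
$$c\|h\|^2\le\sum_{i\in A}w_i(x_i'-x_i)(s_i'-s_i)+C\Bigl(\|Q(z')-Q(z)\|^2+\sum_{i\notin A}(p_i'-p_i)^2\Bigr).$$
The arithmetic–geometric mean inequality gives
$$(x_i'-x_i)(s_i'-s_i)\le\bigl(\sqrt{p_i'}-\sqrt{p_i}\bigr)^2\le|p_i'-p_i|.$$
Also $(p_i'-p_i)^2\le C|p_i'-p_i|$, so (11) follows.

The set of accumulation points is compact. Cover it by finitely many of these balls with their radii halved, and let $R$ be the smallest halved radius. All iterates from some index $k_0$ on lie in the cover. □

**Lemma 3.2** *Let $l\ge k_0$, let $A$ and $w$ be as in Lemma 3.1, and let $z$ be an iterate within distance $R$ of $z^l$. Suppose that $I\subset A$, $a\in\,]0,1]$ and $r_i\ge a\sqrt f$ for all $i\notin I$. Then the search direction at $z$ satisfies*
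$$\sum_{i\in I}w_id_ie_i\ \ge\ c\|d\|^2-Cf/a^2. \tag{12}$$

*Proof* By (3), the bracket in (10) is at most $Cf$. Let $i\in A\setminus I$. Dividing (3) by $r_i$ shows that $\gamma_i=(\rho-p_i)/r_i$ is a convex combination of $d_i$ and $e_i$. Since $r_i\ge2\sqrt{p_i}$, we have $|\gamma_i|\le2\sqrt f/a$.

If $d_ie_i>0$, then $\min\{|d_i|,|e_i|\}\le|\gamma_i|$. So in every case $d_ie_i\le C\|d\|\sqrt f/a$. Subtract these terms from (10) and apply Young's inequality. □

The next lemma is the main step.

**Lemma 3.3** (Corners repel the iterates) *There is $a_1>0$ such that $r_i(z^k)\ge a_1\sqrt{f_k}$ for all $i$ and all $k\ge k_0$.*

*Proof* Let $r^k_{(1)}\le\dots\le r^k_{(n)}$ be the ordered components of $r(z^k)$. For $j=n,n-1,\dots,1$ we find $a_j\in\,]0,1]$ such that $r^k_{(j)}\ge a_j\sqrt{f_k}$ for all $k\ge k_0$.

Suppose that this is known for $j+1$, and put $a=a_{j+1}$. For $j=n$ put $a=1$. Fix $\varepsilon\in\,]0,\delta a[$, to be taken sufficiently small in terms of $a$ and the constants only. Consider an index $k_2\ge k_0$ at which
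$$r^k_{(j)}\le\varepsilon\sqrt{f_k}. \tag{13}$$
Let $k_1\ge k_0$ be the least index such that (13) holds for all $k_1\le k\le k_2$.

*(a) The set of small components is constant.* For $k_1\le k\le k_2$, exactly $j$ components of $r(z^k)$ are at most $\varepsilon\sqrt{f_k}$, and the others are at least $a\sqrt{f_k}$. By (5), each of the latter exceeds $\varepsilon\sqrt{f_{k+1}}$ at the next iterate. Hence the set $I$ of the $j$ small components does not depend on $k\in[k_1,k_2]$.

If $k_1>k_0$, then (13) fails at $k_1-1$, and (5) gives $r^{k_1}_{(j)}\ge\delta\varepsilon\sqrt{f_{k_1}}$. Thus in all cases
$$r^{k_1}_{(j)}\ge b\sqrt{f_{k_1}},\qquad b:=\min\bigl\{\delta\varepsilon,\ r^{k_0}_{(j)}/\sqrt{f_{k_0}}\bigr\}>0. \tag{14}$$

Take $A$ and $w$ from Lemma 3.1 with $l=k_1$. For small $\varepsilon$, (9) implies $I\subset A$. Define
$$P_k=\sum_{i\in I}w_i\,p_i(z^k).$$
Then $P_k\le n\,(r^k_{(j)})^2\le n\varepsilon^2f_k$ for $k_1\le k\le k_2$.

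*(b) The weighted sum increases.* Let $k_1\le k<k_2$ and $\|z^k-z^{k_1}\|\le R$, and put $h^k=t_kd^k$. We claim that
$$P_{k+1}-P_k\ge c\,\bigl(t_kf_k+\|h^k\|^2\bigr). \tag{15}$$

Drop the index $k$, and mark values at $z^{k+1}$ by a plus sign. Write $s^+=s+te+\omega$, where $\|\omega\|\le C\|h\|^2$. For $i\in I$, the numbers $x_i,s_i,x_i^+,s_i^+$ all lie in $[0,\varepsilon\sqrt f]$, so $|h_i|\le\varepsilon\sqrt f$. Multiplying (12) by $t^2$ gives
$$c\|h\|^2\le C\varepsilon\sqrt f\,\|h\|+Cf/a^2,$$
and hence $\|h\|^2\le Cf/a^2$.

Next, (3) gives
$$s_ix_i^++x_is_i^+=(2-t)p_i+t\rho+x_i\omega_i . \tag{16}$$
For any $i\in I$ this yields $t\rho\le2\varepsilon^2f+C\varepsilon f^{3/2}/a^2$. Therefore $t\le C\varepsilon/a^2$.

Finally, we have the identity
$$p_i^+=(1-t)p_i+t\rho+t^2d_ie_i+x_i^+\omega_i .$$
Sum it over $I$ with the weights $w_i$, and use (12) and the bound on $t$:
$$P^+-P\ \ge\ \bigl(c-n\varepsilon^2-C\varepsilon/a^4\bigr)\,tf+(c-C\varepsilon)\|h\|^2 .$$
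This proves (15) for small $\varepsilon$.

*(c) The increase controls the displacement.* We show by induction on $k\in[k_1,k_2]$ that
$$\|z^k-z^{k_1}\|^2\le CP_k\le R^2/4. \tag{17}$$
The case $k=k_1$ is clear for small $\varepsilon$. Suppose that (17) holds at all earlier indices. Summing (15) over $k_1\le l<k$ gives
$$\sum_l\bigl(t_lf_l+\|h^l\|^2\bigr)\le CP_k\le C\varepsilon^2f_k. \tag{18}$$
For small $\varepsilon$, the last step has length at most $R/2$, so $z^k$ is within distance $R$ of $z^{k_1}$. Since $f_l\ge f_k$, (18) also gives $\sum_l t_l\le C$.

By (3), step $l$ changes $H$ by at most $C(t_lf_l+\|h^l\|^2)$, and it changes $Q$ by at most $C(t_l\sqrt{f_l}+\|h^l\|^2)$. Using (18) and the Cauchy–Schwarz inequality,
$$\|H(z^k)-H(z^{k_1})\|_1\le CP_k,$$
$$\|Q(z^k)-Q(z^{k_1})\|^2\le C\Bigl(\sum_l t_l\Bigr)\Bigl(\sum_l t_lf_l\Bigr)+CP_k^2\le CP_k .$$
Now (11) gives the first inequality in (17), with a constant independent of $k$. The second holds for small $\varepsilon$.

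*(d) Conclusion.* By (17), $\|z^{k_2}-z^{k_1}\|\le Cr^{k_2}_{(j)}$. Since $r$ is Lipschitz,
$$r^{k_1}_{(j)}\le r^{k_2}_{(j)}+C\|z^{k_2}-z^{k_1}\|\le Cr^{k_2}_{(j)} .$$
With (14) and $f_{k_1}\ge f_{k_2}$, this gives $r^{k_2}_{(j)}\ge(b/C)\sqrt{f_{k_2}}$. We may therefore take $a_j=\min\{\varepsilon,b/C\}$. □

**Lemma 3.4** *There are $C$ and $\bar t>0$ such that $\|d^k\|\le C\sqrt{f_k}$ and $\hat t_k\ge\bar t$ for all $k\ge k_0$.*

*Proof* The constants may now depend on $a_1$. Lemma 3.2 with $I=\emptyset$ gives $\|d\|\le C\sqrt f$. By Lemma 3.3, $|d_i|+|e_i|+f\le Cr_i$. Moreover $s_i(t)\ge s_i+te_i-Ct^2f$ for small $t$.

If $s_i\ge x_i$, then $r_i\le 2s_i$, so $s_i(t)\ge(1-Ct)s_i$. By (3), $d_i\ge-x_i(1+|e_i|/s_i)\ge-Cx_i$.

If $s_i<x_i$, then $|d_i|\le Cx_i$. Since $x_i$ is bounded above,
$$e_i=\rho/x_i-s_i(1+d_i/x_i)\ge cf-Cs_i .$$
Hence $s_i(t)\ge(1-Ct)s_i+t(c-Ct)f$.

In both cases $x_i(t)>\delta x_i$ and $s_i(t)>\delta s_i$ for all $t$ below a constant. By (7), the same is true of (6). □

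**Theorem 3.1** *Let Assumptions 3.1–3.3 hold.*

(i) *Then $f_k\to0$, and every accumulation point of $\{z^k\}$ solves the MNCP.*

(ii) *If moreover $\inf_k\sigma_k>0$, then $\inf_kt_k>0$. There is $\theta<1$ with $f_{k+1}\le\theta f_k$ for all $k$, and $\{z^k\}$ converges R-linearly to a solution.*

*Proof* For (ii), Lemma 3.4 gives $t_k\ge\nu\bar t$ for $k\ge k_0$, and the finitely many earlier steps are positive. Thus (8) gives the linear rate. Since $\|z^{k+1}-z^k\|\le C\sqrt{f_k}$, the iterates converge R-linearly.

For (i), suppose that $f_k\downarrow f_\infty>0$. Then $\sigma_k\ge\underline\sigma(f_\infty)>0$, and (ii) gives a contradiction. □

**Corollary 3.1** *Under Assumption 3.1, the conclusions of Theorem 3.1 hold whenever $\{z\in\Omega:f(z)\le f_0\}$ is bounded and consists of diagonally regular points. They hold for every $z^0\in\Omega^0$ in these cases:*

(i) *$m=0$ and $F$ is strongly monotone;*

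(ii) *the MNCP is the KKT system of $\min\{\psi(y):g(y)\ge0\}$, where $\psi$ is strongly convex, the $g_i$ are concave, and the active gradients are linearly independent at every feasible point.*

*Proof* Points of $\Omega^0$ have no corners, so (2) is solvable at those in the level set. This gives the first claim. In cases (i) and (ii), Proposition 3.2 gives diagonal regularity, and it remains to bound the level set.

Let $\mu>0$ be the modulus of strong monotonicity or convexity. In case (i), $\phi(x)\ge x^TF(0)+\mu\|x\|^2$. In case (ii), strong convexity of the Lagrangian gives
$$x^Tg(y^0)+\psi(y)+\tfrac\mu2\|y-y^0\|^2\le\psi(y^0)+\phi+\|Q\|\,\|y-y^0\| .$$
As $g(y^0)>0$ and $\psi$ is bounded below, both $x$ and $y$ are bounded on the level set. □

### 3.3 Asymptotic Convergence

The superlinear rate in [2] assumes that unit steps are taken. A standard local argument shows that they are taken in the following setting, and that (5) does not interfere.

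**Theorem 3.2** *Let Assumption 3.1 hold, and let $f=\|S\|$ or $m=0$. Take $\sigma_k=\min\{\sigma_+,\rho_0f_k^{\beta-1}\}$ with $\rho_0>0$ and $1<\beta<2$, and take $t_k=1$ whenever it is acceptable. Suppose that some accumulation point $z^*$ is a solution with $\nabla S(z^*)$ invertible. Then $t_k=1$ for all large $k$, and $z^k\to z^*$ with Q-order at least $\beta$.*

*Proof* Near $z^*$, the quantities $f$, $\|S\|$ and $\|z-z^*\|$ are comparable on $\Omega$, and $d=O(f)$. Hence
$$S(z+d)=(\rho_0f^\beta/n)E+O(f^2),$$
so $H(z+d)>0$. Invertibility implies $r(z^*)>0$, so (4) and (5) hold at $t=1$ when $z$ is close to $z^*$. Since $f(z+d)=O(f^\beta)$ and $D\le f$, so does (6). Therefore $\|z+d-z^*\|\le C\|z-z^*\|^\beta$, and the argument repeats at the next iterate. □

## 4 Benchmark Problems

Two problems show that neither part of diagonal regularity can be omitted. In both, $m=0$, $f=\phi$, the level sets are compact and the solution is unique. We also allow $\delta=0$, which gives the line search of [1,2] with strictly interior iterates.

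In both problems $F_n=x_n$, and we start with $|x_n^0-1|<1/10$ and $f_0\le2$. While $x_n\in[1/2,2]$, we have
$$|d_n|=\frac{|\rho-x_n^2|}{2x_n}\le1,\qquad f\ge\frac14,\qquad \rho\ge\rho_-:=\frac{\underline\sigma(1/4)}{4n}.$$
So if the steps sum to at most $1/4$, then $x_n$ stays in $[1/2,2]$ and the algorithm fails.

**Problem 4.1** (A strictly monotone cubic) Let $n=3$, $v=x_1+x_2-3$, $u=x_1-x_2-1$ and
$$F(x)=\bigl(v-u^2+u^3,\ \ v-u^2-u^3,\ \ x_3\bigr).$$
For a vector $h$, put $h_v=h_1+h_2$ and $h_u=h_1-h_2$. Then
$$h^T\nabla F\,h=(h_v-uh_u)^2+2u^2h_u^2+h_3^2. \tag{19}$$
Thus $F$ is strictly monotone, and $\nabla F$ is positive definite for $u\ne0$. The solution is $(2,1,0)$. The function $\phi=(v+3)(v-u^2)+(u+1)u^3+x_3^2$ is coercive.

**Proposition 4.1** *For every choice of the parameters, there is a nonempty open set of starting points from which the iterates for Problem 4.1 converge to a point $(2,1,\bar x_3)$ with $\bar x_3\ge1/2$.*

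*Proof* We show that the region $0<u\le u_0$, $0<F_2\le u^3$ is invariant when $u_0\le\rho_-$ is small enough. In this region $F_1=F_2+2u^3\le3u^3$, $x_1=2+O(u)$ and $x_2=1+O(u)$.

Put $\alpha=d_v-2ud_u$ and $\gamma=3u^2d_u$, so that $e_1=\alpha+\gamma$ and $e_2=\alpha-\gamma$. For $i=1,2$ we have $|d_i|\le C(|\alpha|+|\gamma|/u^2)$, and (3) gives
$$e_i=\rho/x_i+O(u)\,(\rho+|\alpha|+|\gamma|).$$
Hence $\alpha=(3/4+O(u))\rho$ and $\gamma=-(1/4+O(u))\rho$.

Measure the step by $\xi=-td_u>0$. Then $t\rho=(12+O(u))u^2\xi$, so $t\le13u\xi$. Direct expansion gives
$$\tfrac12\bigl(F_1(t)+F_2(t)\bigr)=F_2+u^3+(9+O(u))u^2\xi-\xi^2,$$
$$F_2(t)=F_2+(12+O(u))u^2\xi-(1+3u-\xi)\xi^2, \tag{20}$$
where the $O(u)$ terms do not depend on $t$. By the first identity, every acceptable step has $\xi\le2u^{3/2}$.

In this range, $h=td$ has $h_u=-\xi$ and $h_v,h_3=O(u\xi)$. The nonlinear terms of $F$ contribute $-(3+O(u))\xi^2$ to $\phi(t)$, and (19) contributes $O(u^2\xi^2)$. Thus
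$$\phi(t)-\phi+tD=-(3+O(u))\xi^2<0,$$
and (6) holds. Also $x(t)>\delta x$. Since $F_1(t)=F_2(t)+2(u-\xi)^3$, the inequality $F_2(t)>\delta F_2$ implies $F_1(t)>\delta F_1$ for small $u$.

By (20), $F_2(t)\ge F_2+11u^2\xi-2\xi^2$. Consequently all steps with
$$\xi\le\xi^*:=\max\bigl\{5u^2,\ \sqrt{(1-\delta)F_2/2}\bigr\}$$
are safe, and the chosen step has $\xi\ge\nu\xi^*$. Using (20) again,
$$F_2^+\le\bigl(1-\tfrac12\nu^2(1-\delta)\bigr)u^3+26u^{7/2}\le(1-6\sqrt u)\,u^3\le(u-\xi)^3 .$$

The region is therefore invariant. As $u$ decreases by at least $5\nu u^2$ at each step, it tends to zero, and so does $v$. Finally, $\sum_kt_k\le13u_0\sum_k\xi_k\le13u_0^2\le1/4$. □

The limit has no corner, but $\nabla S$ is singular there. The first part of diagonal regularity fails.

**Problem 4.2** (A P-matrix) Let $n=4$, $b\ge0$ and
$$F(x)=Mx=(x_1+bx_2,\ \ x_2+bx_3,\ \ x_3+bx_1,\ \ x_4).$$
Every principal minor of $M$ equals $1$ or $1+b^3$. So $M$ is a P-matrix, and the solution is $0$. For $b<2$ the matrix is positive definite, and Corollary 3.1 gives convergence from every starting point, for all $\delta,\nu\in\,]0,1[$. This threshold is sharp.

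**Proposition 4.2** *For each $b>2$ there is $\xi_0>0$ with the following property. If $1-\nu(1-\delta)\le\xi_0$, then from a nonempty open set of starting points the iterates for Problem 4.2 converge to a point $(0,0,0,\bar x_4)$ with $\bar x_4\ge1/2$.*

*Proof* Fix $\kappa\in\,]2/b,1[$. Write $(x_1,x_2,x_3)=\lambda(1,u,v)$, with $0<\lambda\le\rho_-$ and small $u,v>0$. Put $\chi=2u+bv$. All constants below depend only on $b$ and $\kappa$.

The solution of (3) is $(d_1,d_2,d_3)=-\frac\lambda2(1,u,v)+\frac{\rho}{\lambda\chi}G$, where
$$(2+bu)G_1+bG_2=\chi,\qquad G_2+b\frac u\chi G_3=1,\qquad (b+2v)G_3+bvG_1=\chi .$$
Since $u/\chi\le1/2$, it follows that
$$G=(-b/2,\,1,\,0)+O(\chi),\qquad 0<G_3\le 2u/b+Cv .$$

Put $\tau=t\rho/(\lambda^2\chi)$. Then $t\le\tau\lambda\chi$ and
$$(x_1,x_2,x_3)(t)=\lambda\bigl[(1-t/2)(1,u,v)+\tau G\bigr].$$
The condition $x_1(t)>0$ forces $\tau\le2/b+O(\chi)$, and hence $t\le C\lambda\chi$. Moreover $h=td=\lambda\tau\,[(-b/2,1,0,0)+O(\chi)]$, so
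$$\phi(t)-\phi+tD=h^TMh=\lambda^2\tau^2\bigl(1-b^2/4+O(\chi)\bigr)<0 .$$
Thus (6) holds.

Take $\xi_0\le1/4$, so that $\delta\le1/4$. Since $M\ge0$ and $G_2,G_3>0$, a step is safe exactly when $x_1(t)>\delta x_1$. The chosen step therefore has $0<x_1^+\le\xi_0\lambda$. It follows that $x_2^+/\lambda=\tau+O(\chi)\in[1/b,\kappa]$.

Relabel the first three variables cyclically, with $\lambda^+=x_2^+$, $u^+=x_3^+/x_2^+$ and $v^+=x_1^+/x_2^+$. For small $\chi$,
$$\lambda^+\le\kappa\lambda,\qquad u^+\le bv+G_3/G_2\le\kappa u+Cv,\qquad v^+\le b\,\xi_0 .$$
Choose $u_0$ small, then $v_0\le u_0$ with $Cv_0\le(1-\kappa)u_0$, and then $\xi_0\le v_0/b$. The region $u\le u_0$, $v\le v_0$ is invariant, and $\lambda_k\le\kappa^k\lambda_0$. Finally, $\sum_kt_k\le C\lambda_0/(1-\kappa)\le1/4$ for small $\lambda_0$. □

At this limit the first part of diagonal regularity holds. The Schur complement is the leading block of order three, which is a P-matrix but is not diagonally stable. The value $b=2$ is the threshold of the secant criterion for diagonal stability of cyclic matrices [14].

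## 5 Elastic–Plastic Torsion Problem

The finite element model of torsion in [2] is the KKT system of
$$\min\ \tfrac12y^TMy+q^Ty\qquad\text{subject to}\quad l\le y\le u,$$
where $M$ is the symmetric positive definite stiffness matrix and $l<u$. With multipliers $x=(\lambda,\mu)$,
$$F=(y-l,\ u-y),\qquad Q=My+q-\lambda+\mu .$$

The set $\Omega$ contains corners, since any node may touch its bound with a zero multiplier. Thus the invertibility assumption of [2] fails on all sufficiently large level sets. Corollary 3.1(ii) applies on every mesh. For this problem one can even dispense with (5).

**Theorem 5.1** *Let $f=\phi+\|Q\|^2$, $z^0\in\Omega^0$ and $Q(z^0)=0$, and run the algorithm with $\delta=0$. Then $\{z^k\}$ converges to the solution, and it converges R-linearly if $\inf_k\sigma_k>0$. In particular, the algorithm of [2], with strictly interior iterates, converges from every such point.*

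*Proof* The level set is bounded and diagonally regular, as in Corollary 3.1, and the solution is unique. Since $Q$ is affine, it vanishes at all iterates. As in the proof of Theorem 3.1(i), it suffices to treat the case $\inf_k\sigma_k>0$.

For $h=td$ we have $\phi^+=\phi-tD+h_y^TMh_y$. Hence (6) gives $\|h_y\|^2\le Ctf$. At each node, one of the two slacks is at least $(u_i-l_i)/2$. By (3), the increment of its multiplier is $O(tf+\|h_y\|)$. The equation $h_\lambda-h_\mu=Mh_y$ then bounds the increment of the other multiplier. Therefore $|r_i^+-r_i|\le C_1\sqrt{tf}$ for all $i$.

If $C_1\sqrt{tf}\le r_i/2$, then $r_i^+\ge r_i/2$. Otherwise, (16) with $\omega=0$ gives
$$r_ir_i^+\ge t\rho\ge c\,tf\ge c\,r_i^2/(4C_1^2).$$
So (5) holds throughout with some fixed $\delta'\in\,]0,1[$. Replacing $0$ by $\delta'$ does not increase $\hat t_k$. The sequence is thus a valid run of the algorithm with parameter $\delta'$, and Theorem 3.1 applies. □

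## 6 Conclusions

For bounded iterates with diagonally regular accumulation points, an Armijo search and the weak margin (5) make the perturbed Newton iteration globally convergent. The rate is linear when the centering parameter is bounded away from zero, with or without strict complementarity. The examples show that strict monotonicity or the P-matrix property cannot replace the regularity condition.

The rate constant depends on the problem and on the run, and no polynomial or mesh-independent bound is claimed. Diagonal regularity is sufficient, but we have not shown it to be necessary for every individual problem. Whether (5) can be dropped for nonlinear $F$ remains open.
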